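# The Price of Modularity in Sequent Systems for Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequent systems of Lyon and Karge, a feature of a description logic is added by adding its rules. We ask how much a feature, used in cut formulae, can shorten proofs of sequents that do not mention it. We answer this for $\mathcal{ALC}$-sequents with arbitrary role relational axioms. Each of inverse roles, nominals, unqualified counting, qualified counting and $\mathsf{Self}$ gives a non-elementary speed-up, for suitable fixed axioms, over every combination of features that lacks it. In contrast, the universal role and cuts on concept inclusions and role axioms can be removed at elementary cost. We also prove a dichotomy for concepts defined by a connected universal clause over roles. Either such a concept is already expressible without nominals and the universal role, and is then removable at elementary cost, or it gives a non-elementary speed-up. We establish the dichotomy over all combinations except those with unqualified but no qualified counting.

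## 1. Introduction

Description logics (DLs) are knowledge representation languages assembled from a small core, such as $\mathcal{ALC}$, and a choice of further features. Features are usually compared by what they express and by what they cost in reasoning. They can also be compared by what they contribute to proofs, since a feature that occurs neither in a knowledge base nor in its consequence may still be useful for stating lemmas.

The framework of Lyon and Karge [1], which follows the method of Negri and von Plato [2], makes this comparison precise. It provides a group of sequent rules for each feature, and it admits arbitrary universal clauses over roles as *role relational axioms* (RRAs). Its authors propose a study of cut, in particular of cuts on concept assertions. We ask the quantitative question raised by their modular design: *which groups of rules can be deleted without making proofs of $\mathcal{ALC}$-sequents much longer?*

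We give a complete answer for the six usual features. The 48 calculi they generate fall into exactly 24 classes under elementary simulation, ordered by inclusion of features. Only the universal role makes no difference. We then consider new concepts, defined as RRAs are but with one free variable. Subject to the restriction on counting stated above, every such concept that adds local expressive power also shortens proofs non-elementarily. For example, cuts using role conjunction give such a speed-up over cuts using all concept constructors of $\mathcal{SROIQ}$.

Non-elementary lower bounds for cut-free first-order proofs are due to Statman [3] and Orevkov [4]. Our short proofs adapt the Gentzen–Solovay cut formulae used for such bounds (see [5]), and our lower bounds start from Parikh's idea of a predicate for feasible numbers [6]. The new difficulty is that the slower calculus also has unrestricted cuts in its own language, over all roles, possibly with nominals for every individual in the proof. We must therefore encode the predicate so that one language can see it and the other cannot. Our elimination theorem is related to the elementary bounds for cuts of bounded quantifier alternation [7]. Our definability lemma uses the unravellings and finite covers of van Benthem-style characterization theorems [8, 9]. For modal proofs with cut, the closest results we know are the exponential lower bounds for Frege systems of Hrubeš [10] and Jeřábek [11].

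Section 2 introduces the languages. Section 3 presents the calculi and the three theorems, and Section 4 concludes. Full proofs are in the appendix.

## 2. Description Logics

### 2.1. Preliminaries and $\mathcal{ALC}$

Concepts of $\mathcal{ALC}$ are generated from concept names $A$ and role names $r$ by
$$P ::= A \mid \bot \mid \top \mid \neg P \mid P\sqcup P \mid P\sqcap P \mid \exists r.P \mid \forall r.P,$$
with the usual semantics. An *internal formula* (IF) is an assertion $a:P$ about an individual $a$. An *atom* has the form $r(a,b)$ or $a\approx b$. The *external formulae* are the atoms, the general concept inclusions (GCIs) $P\sqsubseteq Q$, and the RRAs. We identify an RRA with its defining clause
$$\forall \vec b\,(F_1\wedge\dots\wedge F_n\to G_1\vee\dots\vee G_k),\tag{1}$$
where the $F_i$ and $G_j$ are atoms. Role inclusions and functionality axioms are RRAs. Every universal sentence over roles and equality is equivalent to finitely many RRAs. A *theory* is a finite set of $\mathcal{ALC}$-GCIs and RRAs over role names.

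### 2.2. Extensions of $\mathcal{ALC}$

**Standard modules.** These are inverse roles $r^-$ ($\mathcal I$), nominals $\{a\}$ ($\mathcal O$), number restrictions ${\geqslant}n\,r.P$ and ${\leqslant}n\,r.P$ ($\mathcal Q$, or $\mathcal N$ if only $P=\top$ is allowed), the concepts $\exists r.\mathsf{Self}$, and the universal role $\mathsf U$. A *standard set* is a set of these modules that contains $\mathcal N$ whenever it contains $\mathcal Q$.

**Other modules.** We also allow single new concepts as modules.

**Definition 1 (Descriptive Concept).** A *descriptive concept* $K$ is given by declaring $a:K$ equivalent to a clause (1) over role names with one free variable $a$. Every variable must be joined to $a$ by an undirected path of role atoms among the $F_i$.

Examples are the negated role conjunction $\forall b\,(r(a,b)\wedge s(a,b)\to\bot)$ and the role-value map $\forall bc\,(r(a,b)\wedge r(b,c)\to s(a,c))$.

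For a set $X$ of modules, an *$X$-concept* is built with $\mathcal{ALC}$ and $X$. It is *local* if it contains neither nominals nor $\mathsf U$. Two elements are *$X$-equivalent* if they satisfy the same local $X$-concepts.

## 3. Sequent Systems

### 3.1. The Systems $\mathsf G_X$ and Cut

A sequent $\Gamma\vdash\Pi$ is a pair of finite sets of formulae. It is an *$\mathcal{ALC}$-sequent* if it uses only $\mathcal{ALC}$-concepts and role names; RRAs and equalities are allowed. We read rules bottom-up and say what each premise adds. Principal formulae may be kept or dropped.

Each formula in the table has a *witness rule*, whose individuals other than $a$ are eigenvariables, and a *companion rule*. For $\exists$ and $\geqslant$, the witness rule acts on the antecedent and the companion rule on the consequent. For the other formulae the sides are reversed.

| Formula | Witness rule adds | Companion rule needs, in the antecedent | Its premises add, one each |
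|---|---|---|---|
| $a:\exists r.P$ | $r(a,b),\ b:P\vdash$ | $r(a,b)$ | $\vdash b:P$ |
| $a:\forall r.P$ | $r(a,b)\vdash b:P$ | $r(a,b)$ | $b:P\vdash$ |
| $a:{\geqslant}n\,r.P$ and $a:{\leqslant}(n{-}1)\,r.P$ | all $r(a,b_i),\ b_i:P\vdash$ all $b_i\approx b_j$ $(1\le i<j\le n)$ | $r(a,b_1),\dots,r(a,b_n)$ | $\vdash b_i:P$ for each $i$, and $b_i\approx b_j\vdash$ for each $i<j$ |
| $P\sqsubseteq Q$ | $b:P\vdash b:Q$ | $a:P$ | $a:Q\vdash$ |
| an RRA, or $a:K$ | $F_1,\dots,F_n\vdash G_1,\dots,G_k$ | $F_1,\dots,F_n$ | $G_j\vdash$ for each $j$ |

The remaining rules are as follows.

- A sequent is initial if an atom or some $a:A$ occurs on both sides, if $a:\bot$ occurs on the left, or if $a:\top$, $a\approx a$, $a:\{a\}$ or $\mathsf U(a,b)$ occurs on the right. Each of the last four may be added on the left, and $a:\bot$ may be added on the right.
- The Boolean connectives have the usual $\mathsf{G3}$ rules.
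- On either side, $a:\{b\}$ adds $a\approx b$, the IF $a:\exists r.\mathsf{Self}$ adds $r(a,a)$, and $r(a,b)$ adds $r^-(b,a)$, where $r^{--}=r$.
- On the left, $a\approx b$ and $a\approx c$ add $b\approx c$. Also, $a\approx b$ allows $b$ to replace an occurrence of $a$ in an atom or as the subject of an IF.

These are the rules of [1] with minor changes. We use sets, correct a misprint in the right rule for $\geqslant$, replace single occurrences in the equality rules, treat role inclusions as RRAs, and omit negated atoms. The rules for $K$ copy those for RRAs.

**Definition 2 (Calculi).** A *cut* on $\varphi$ infers $\Gamma\vdash\Pi$ from $\Gamma\vdash\varphi,\Pi$ and $\Gamma,\varphi\vdash\Pi$. The calculus $\mathsf G_X$ has the rules for the language of $X$ and cuts on all its IFs. The calculus $\mathsf G_X^+$ also has cuts on all external formulae. Proofs are trees, and their *size* is their number of symbols, with numbers in unary.

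All rules are sound. Note that the valid sequent $A\sqcap B\sqsubseteq C,\ a:A,\ a:B\vdash a:C$ has a proof with a cut on $a:A\sqcap B$, but no cut-free proof, since no other rule brings this IF into the antecedent. The completeness theorem and the cut-elimination conjecture of [1] therefore fail as printed, and we prove the completeness we need in the appendix. Our separations do not exploit this defect: they use only GCIs of the form $\top\sqsubseteq P$.

### 3.2. Cuts for Extensions of $\mathcal{ALC}$

Let $\tau_0=0$ and $\tau_{n+1}=2^{\tau_n}$. For $n\ge1$, let $\mathcal A_n$ consist of $w(t_n,t_0)$ and the atoms
$$\mathit{len}(t_i,p_i),\quad \mathit{beg}(p_i,t_0),\quad \mathit{end}(p_i,t_{i+1})\qquad(i<n).$$
Informally, $p_i$ is an interval of length $2^{t_i}$ from $0$ to $t_{i+1}$, so that $t_n$ denotes $\tau_n$.

**Definition 3 (Simulation, Speed-up).** A calculus $\mathsf G$ *simulates* $\mathsf G'$ if there is an elementary function $\phi$ such that every $\mathcal{ALC}$-sequent with a $\mathsf G'$-proof of size $N$ has a $\mathsf G$-proof of size at most $\phi(N)$. We say that $\mathsf G'$ has a *tower speed-up* over $\mathsf G$ if there is a theory $\mathcal T$ for which the sequents $\mathcal T,\mathcal A_n\vdash$ have $\mathsf G'$-proofs of size $2^{O(n)}$, and have $\mathsf G$-proofs, but only of size $\Omega(\tau_{n-5})$.

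A tower speed-up excludes simulation.

**Theorem 1.** *Let $Y$ be a standard set without $\mathsf U$. Let $X$ extend $Y$ by $\mathsf U$ and by finitely many descriptive concepts, each equivalent to a local $Y$-concept. Then $\mathsf G_Y$ simulates $\mathsf G_X^+$, with a four-fold exponential bound.*

*Proof.* If a bounded proof search in $\mathsf G_Y$ fails, it yields a long chain of partial models. On some segment of the chain, the global statements in the given proof keep their truth values, and there we follow a false branch of that proof. See A.2. ∎

**Theorem 2.** *Let $X$ and $Y$ be standard sets. If $X\setminus\{\mathsf U\}\subseteq Y$, then $\mathsf G_Y$ simulates $\mathsf G_X^+$. Otherwise $\mathsf G_X$ has a tower speed-up over $\mathsf G_Y^+$. Moreover, $\mathsf G_\emptyset$ has a tower speed-up over its cut-free fragment.*

*Proof.* The theory says that a certain property holds of $0$, passes to successors, and fails at $\tau_n$. An $X$-concept expresses the property, which yields short proofs. The property is hidden from $Y$-concepts, so a $\mathsf G_Y$-proof must locate the point where it fails, and each eigenvariable reveals at most one bit of that point. See A.3–A.5. ∎

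**Theorem 3.** *Let $Y$ be a standard set that contains both or neither of $\mathcal N$ and $\mathcal Q$, and let $K$ be a descriptive concept. If $K$ is equivalent to a local $Y$-concept, then $\mathsf G_Y$ simulates $\mathsf G^+_{Y\cup\{K\}}$. Otherwise $\mathsf G_{\{K\}}$ has a tower speed-up over $\mathsf G_Y^+$.*

*Proof.* An inexpressible $K$ separates two $Y$-equivalent elements of a finite interpretation. Any such pair suffices to hide the property above. See A.5 and A.6. ∎

## 4. Conclusion and Future Work

With arbitrary RRAs, the usual features of DLs divide sharply. The universal role and cuts on external formulae save at most a fixed number of exponentials, while each other feature can save a tower. Our separating theories use RRAs beyond those permitted in $\mathcal{SROIQ}$, and the effect of cuts under its restrictions remains to be determined. We also leave open whether Theorem 3 holds for $\mathcal N$ without $\mathcal Q$, and what the best bound in Theorem 1 is.

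## A. Proofs

A *restriction* is a concept in the first column of the table. A *witness* for a formula in that column is a tuple that makes the additions of its witness rule true on the left and false on the right.

Weakening and injective renaming of individuals have polynomial cost. A sequent with $a:P$ on both sides has a cut-free proof, by induction on $P$: for a restriction, apply its witness rule and then its companion. The size of this proof is at most exponential, and it is polynomial when $P$ is built from a fixed concept with $\mathcal{ALC}$ constructors.

### A.1. Proof Search

Let $\mathsf U\notin X$, and let $\Lambda$ be a sequent in the language of $X$. Let $S$ be a finite, subconcept-closed set of $X$-concepts containing $\top$, $\bot$ and the concepts of $\Lambda$. An *instance over* a set $V$ of individuals is a member of $S$ whose nominals are replaced by nominals for members of $V$. The following formulae are *available over $V$*:

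- the IFs $a:P$ with $a\in V$ and $P$ an instance over $V$;
- the equalities over $V$, and the atoms over $V$ for roles used in $\Lambda$ or $S$, including their inverses if $\mathcal I\in X$.

We search bottom-up, keeping all principal formulae. A leaf is *closed* if a rule without premises applies or some IF occurs on both sides. First apply the witness rules to the GCIs and RRAs in the consequent, and make sure that some individual occurs. Then run phases $0,1,2,\dots$ on each open leaf.

In phase $i$, let $V_i$ be the set of individuals in the leaf. Apply cuts on IFs and rules without eigenvariables, as long as some application adds only available formulae and adds something new to every premise. Between phases, apply the witness rule once to each IF then present to which it applies.

Suppose a branch is open after phase $\delta$, or after all phases ($\delta=\omega$). Let $\Theta$ and $\Omega$ be the unions of its antecedents and of its consequents. By the cuts, each available IF lies in exactly one of them, from the first phase in which it is available. By the equality rules, $\approx$ in $\Theta$ is an equivalence relation, and replacing an individual by an equivalent one in an atom or as the subject of an IF preserves membership in $\Theta$.

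Represent each class by a member from the earliest $V_i$. Let $\Delta_i$ be the set of representatives in $V_i$, and let $\Delta_\omega$ be their union. Interpret roles by the atoms in $\Theta$, and say that $d$ is *labelled* $P$ if $d:P\in\Theta$. A restriction *calls for a witness* at $d$ if it is of type $\exists$ or $\geqslant$ and labels $d$, or is of another type and does not label $d$. Reading labels for concepts, we have:

**(L1)** Labels obey the semantics of the Boolean constructors, nominals and $\mathsf{Self}$, and $r^-$ is the converse of $r$. The formulae in the antecedent of $\Lambda$ hold. Those in its consequent fail, with witnesses in $\Delta_0$ for GCIs and RRAs.

**(L2)** If a restriction that is an instance over $V_i$ calls for a witness at $d\in\Delta_i$, and $i<\delta$, then it has one in $\Delta_{i+1}$. If a restriction does not call for a witness at $d$, it has none in $\Delta_\delta$.

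The witnesses come from the witness rules; here atoms in $\Omega$ are false because the branch is open. Any other violation of (L1) or (L2) would close the leaf or allow a rule application that adds something new to every premise.

**Lemma 1.** *If $\mathsf U\notin X$, every valid sequent in the language of $X$ has a $\mathsf G_X$-proof.*

*Proof.* Each phase is finite. If the search never closes, König's lemma gives a branch with $\delta=\omega$. Interpret concept names on $\Delta_\omega$ by their labels. By (L1), (L2) and induction, every label is the true extension of its concept. So $\Lambda$ is false. ∎

### A.2. Proof of Theorem 1

For each descriptive $K\in X$, fix an equivalent local $Y$-concept $C_K$. There is a constant $c\ge1$ with the following property, for any open branch of a $\mathsf G_Y$-search with $C_K\in S$.

**(L3)** Let $d\in\Delta_i$ and $i+c\le\delta$. If $d$ is labelled $C_K$, then $K$ has no witness at $d$ in $\Delta_i$. Otherwise it has one in $\Delta_{i+c}$.

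Indeed, (L1) and (L2) for the subconcepts of $C_K$ are first-order conditions, with unary predicates for the labels and for the layers $\Delta_i,\dots,\Delta_{i+c}$. If either half of (L3) failed for arbitrarily large $c$, compactness would give a counterexample with infinitely many layers. In their union the labels are correct, as in Lemma 1, so $K$ and $C_K$ would differ at $d$.

Let $\pi$ be a $\mathsf G_X^+$-proof of size $N$ of an $\mathcal{ALC}$-sequent $\Lambda$. In the subconcepts of $\pi$, replace each $K$ by $C_K$, and replace $\exists\mathsf U.\mathsf{Self}$ by $\top$. Then replace the restrictions on $\mathsf U$ by $\top$ or $\bot$ in all possible ways. Close under subconcepts to obtain $S$, of size $2^{O(N)}$. We claim that the $\mathsf G_Y$-search closes by phase $\delta=(cN+2)2^N+c$. Suppose that some branch is still open.

**Truth at a level.** Let $\alpha$ assign elements of $\Delta_j$ to individuals. Obtain $P^j$ from $P$ by renaming nominals by $\alpha$ and making the replacements above. Restrictions on $\mathsf U$ are replaced innermost first, according to their truth value in $\Delta_j$, with labels used for their arguments. At *level $j$*:

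- $a:P$ is true if $\alpha(a)$ is labelled $P^j$;
- $P\sqsubseteq Q$ is true if every element of $\Delta_j$ labelled $P^j$ is labelled $Q^j$;
- atoms and RRAs are evaluated in $\Delta_j$, with $\mathsf U$ total.

A *test* is a GCI, an RRA or a restriction on $\mathsf U$. An interval $J\subseteq[0,\delta-c]$ is *steady* for a sequent if $\alpha$ maps its individuals into $\Delta_{\min J}$ and every test in it has a constant value on $J$. Once the tests inside a test are constant, its own value is monotone in $j$. We can then make it constant by keeping at least half of $J$.

**A false branch.** We walk up $\pi$, maintaining $\alpha$ and a steady $J$ such that the current sequent is false at every level in $J$. By (L1), we can start with $J=[0,\delta-c]$, mapping individuals to their representatives.

At a rule without eigenvariables, assign elements of $\Delta_0$ to any new individuals, and halve $J$ until it is steady for all premises. The rule is sound at each level in $J$. For rules on tests this holds by definition, and for cuts and equality rules it is immediate. For the others it follows from (L1), the second half of (L2) and the first half of (L3). So some premise is false at one level in $J$, and hence at all of them.

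At a witness rule, let $i=\min J$. There is a witness in $\Delta_{i+c}$, by the definition of truth for a test, and by (L2) or (L3) otherwise. Assign it to the eigenvariables and delete the first $c$ levels of $J$. The premise contains no new tests, so the invariant is preserved.

There are at most $N$ halvings and $N$ deletions, so $J$ stays non-empty. We reach a false conclusion of a rule without premises, which is impossible. This proves the claim.

**Size.** We have $|V_{i+1}|\le 2^{O(N)}|V_i|^{N+1}$ and $\delta=2^{O(N)}$. So $|V_\delta|$, the number of available formulae and the length of every branch are at most triply exponential in $O(N)$. Each rule has $O(N^2)$ premises, so the resulting proof has four-fold exponential size. ∎

### A.3. Short Proofs

Let $\mathcal B$ consist of the GCI $\top\sqsubseteq\exists h_1.\exists\mathit{end}.\top\sqcap\exists h_2.\top$ and the following RRAs, in which $h_1,h_2$ give the halves of an interval and $s$ is the successor relation:
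$$\begin{aligned}
&s(x,y)\wedge \mathit{len}(y,p)\wedge h_i(p,q)\to \mathit{len}(x,q)\qquad(i=1,2)\\
&h_1(p,q)\wedge \mathit{beg}(p,x)\to \mathit{beg}(q,x)\\
&h_2(p,q)\wedge \mathit{end}(p,x)\to \mathit{end}(q,x)\\
&h_1(p,q)\wedge h_2(p,q')\wedge \mathit{end}(q,x)\to \mathit{beg}(q',x)\\
&w(v,x)\wedge \mathit{len}(x,p)\wedge \mathit{beg}(p,y)\wedge \mathit{end}(p,z)\to s(y,z).
\end{aligned}$$
We call these roles the *base roles*.

**Lemma 2.** *Let $\mathcal T\supseteq\mathcal B$ be a theory, let $\mathsf U\notin X$, and let $E$ be an $X$-concept with no nominal other than $\{t_0\}$. Suppose that these sequents are valid:*
$$\mathcal T,w(t,t_0)\vdash t_0:E,\qquad \mathcal T,s(a,b),a:E\vdash b:E,\qquad \mathcal T,w(t,t_0),t:E\vdash .$$
*Then $\mathcal T,\mathcal A_n\vdash$ has a $\mathsf G_X$-proof of size $2^{O(n)}$.*

*Proof.* Put $P'=\forall\mathit{len}.(\neg\exists\mathit{beg}.P\sqcup\forall\mathit{end}.P)$. For a fresh concept name $A$, the following sequents are valid:

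1. $\mathcal B,\ s(a,b),\ a:A'\vdash b:A'$;
2. $\mathcal B,\ w(t,t_0),\ t_0:\forall\mathit{len}.\forall\mathit{beg}.(\neg A\sqcup\forall s.A)\vdash t_0:A'$;
3. $a:A',\ \mathit{len}(a,p),\ \mathit{beg}(p,t_0),\ \mathit{end}(p,b),\ t_0:A\vdash b:A$, and its variant with $a=t_0$.

For (1), let $\mathit{len}(b,p)$, $\mathit{beg}(p,y)$ and $\mathit{end}(p,z)$ hold, with $y\in A$. The GCI gives halves $q,q'$ of $p$ and an end $u$ of $q$. The RRAs make both halves $\mathit{len}$-successors of $a$, and give $\mathit{beg}(q,y)$, $\mathit{beg}(q',u)$ and $\mathit{end}(q',z)$. Two uses of $a:A'$ yield $u\in A$ and then $z\in A$. Sequent (2) follows from the last RRA, and (3) is immediate.

By Lemma 1, fix proofs of these sequents and of the three in the hypothesis. Substituting $P$ for $A$, and expanding the initial sequents, gives proofs of size polynomial in that of $P$.

Let $P_0=E$ and $P_{i+1}=P_i'$, so that $P_i$ has size $O(2^i)$. For each $i$ we have a proof of $\mathcal T,s(a,b),a:P_i\vdash b:P_i$, by the hypothesis or by (1). Five right rules turn it into a proof of the IF in the antecedent of (2), with $P_i$ for $A$. Hence $\mathcal T,\mathcal A_n$ proves $t_0:P_i$ for all $i\le n$. Cuts with (3) now give $t_1:P_{n-1}$, $t_2:P_{n-2}$, and finally $t_n:E$. The third hypothesis ends the proof, which has $O(n)$ parts of size $2^{O(n)}$. ∎

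### A.4. Lower Bounds

Let $\mathfrak B_n$ have as domain the integer intervals $[y,z]$ with $0\le y\le z$, and identify the number $y$ with $[y,y]$. The roles $\mathit{beg}$ and $\mathit{end}$ give the endpoints. The roles $h_1,h_2$ give $[y,u]$ and $[u,z]$, where $u=\lfloor(y+z)/2\rfloor$. The remaining pairs are $s(y,y+1)$, $\mathit{len}(x,[y,y+2^x])$ and $w(\tau_n,0)$. This is a model of $\mathcal B$, and of $\mathcal A_n$ with $t_i=\tau_i$ and $p_i=[0,\tau_{i+1}]$.

We consider families $(\mathfrak M_k)_{0\le k<\tau_n}$ of interpretations with a common domain that projects onto that of $\mathfrak B_n$. The *position* of an element over $[y,z]$ is $z$. We say that $k$ and $k'$ *agree on* an assignment $\alpha$ if each value of $\alpha$ has position at most $k$ exactly when it has position at most $k'$.

**Definition 4 (Concealment).** The family *conceals* a subconcept-closed set $\mathcal C$ of concepts for $\mathcal T$ if the following hold.

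- **(C1)** Each $\mathfrak M_k$ satisfies the GCIs of $\mathcal T$, and satisfies $\mathcal A_n$ under one fixed lifting $\alpha_0$ of the assignment above. Every tuple violating an RRA of $\mathcal T$ in $\mathfrak M_k$ contains elements at positions $k$ and $k+1$.
- **(C2)** If $k,k'$ agree on $\alpha$, then atoms and IFs with concepts in $\mathcal C$ have the same truth values under $\alpha$ in $\mathfrak M_k$ and $\mathfrak M_{k'}$.
- **(C3)** In that case, any such IF with a witness in $\mathfrak M_k$ has a witness at the same positions in $\mathfrak M_{k'}$.

**Lemma 3.** *Suppose that some family conceals $\mathcal C$ for $\mathcal T$. Then any $\mathsf G_Y$-proof of $\mathcal T,\mathcal A_n\vdash$ with all its concepts in $\mathcal C$ has a branch with at least $\tau_{n-1}-1$ eigenvariables.*

*Proof.* Suppose not. All cuts are on IFs, so no GCI or RRA occurs in a consequent. We walk up the proof with an assignment $\alpha$ and an interval $J$ whose members agree on $\alpha$. We maintain that the current sequent, with its RRAs deleted, is false in every $\mathfrak M_k$ with $k\in J$.

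Start with $\alpha_0$ and $J=[\tau_{n-1},\tau_n)$, which has at least $2^{\tau_{n-1}-1}$ members. We will halve $J$ at most once per eigenvariable, so $|J|\ge2$ throughout. It follows that $\alpha$ never takes values at both positions $k$ and $k+1$ for any $k\in J$. Otherwise $k$ would disagree with both $k-1$ and $k+1$, one of which is in $J$. By (C1), every instance of an RRA over the values of $\alpha$ is true in these $\mathfrak M_k$.

At a rule without eigenvariables, give new individuals the value $\alpha_0(t_0)$ and pick $k\in J$. The rule is sound in $\mathfrak M_k$; for the companion rule of an RRA, this is what we just showed. So some premise, with its RRAs deleted, is false in $\mathfrak M_k$. By (C2), it is false for all members of $J$.

At a witness rule, take a witness in some $\mathfrak M_k$ with $k\in J$. Each of its positions splits $J$ into two intervals, and we keep the larger. By (C3), a member of the resulting interval has a witness at the same positions. Assign it to the eigenvariables. The remaining members of $J$ agree on the new $\alpha$, so (C2) preserves the invariant.

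The walk cannot end, which is a contradiction. ∎

Below, we always conceal all $(Y\setminus\{\mathsf U\})$-concepts, except in the cut-free case. Theorem 1 and Lemma 3 then show that $\mathsf G_Y^+$-proofs have size $\Omega(\tau_{n-5})$. Such proofs exist by Lemma 1.

### A.5. Proof of Theorem 2

The simulation follows from Theorem 1. For the separations we give three constructions. The first two use the RRAs
$$w(v,x)\to m(x,x),\qquad s(x,y)\wedge m(x,u)\to m(y,u).\tag{2}$$

**The cut-free fragment.** Add (2) and $w(x,y)\wedge m(x,u)\to\bot$ to $\mathcal B$. Lemma 2 applies with $E=\exists m.\top$. Let $\mathfrak M_k$ be $\mathfrak B_n$ with $m(y,0)$ for the numbers $y\le k$. Only the second RRA of (2) fails, and only at $x=k$, $y=k+1$. The family plainly conceals the $\mathcal{ALC}$-concepts without $m$, and a cut-free proof contains no others. So Lemma 3 applies.

A cut-free proof does exist. Given an $s$-path of length $k$ from $t_0$ to $x$, and atoms $\mathit{len}(x,p)$, $\mathit{beg}(p,y)$, $\mathit{end}(p,z)$, the rules for $\mathcal B$ generate an $s$-path of length $2^k$ from $y$ to $z$. This follows by induction on $k$, splitting $p$ into halves. So they generate an $s$-path from $t_0$ to $t_n$, and the RRAs for $m$ close the branch.

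**Nominals.** Suppose $\mathcal O\in X\setminus Y$. Add (2) and $w(x,y)\wedge m(x,y)\to\bot$ to $\mathcal B$. Lemma 2 applies with $E=\exists m.\{t_0\}$.

Let $\mathfrak M_k$ consist of two disjoint copies of $\mathfrak B_n$, indexed by $i\in\{0,1\}$. For each number $y$, the element $(y,i)$ has the single $m$-successor $(0,i)$ if $y\le k$, and $(0,1-i)$ otherwise. Then (C1) holds, with $\alpha_0$ in copy $0$.

For any role or inverse role, the number of successors of $(\beta,i)$ among $(\gamma,0),(\gamma,1)$ depends only on $\beta$ and $\gamma$. Loops are also independent of $i$ and $k$. By induction, each local concept built with standard modules has an extension that is independent of $k$ and symmetric in the two copies. This gives (C3), and (C2) for IFs. An atom $m(a,b)$ depends on $k$ only through whether the position of $a$ is at most $k$, which completes (C2).

**Other modules.** We use a general lemma.

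**Lemma 4.** *Let $Y$ be a standard set, and let $\mathsf U\notin X$. Let $\mathfrak N$ be a finite interpretation of a finite set $\sigma$ of role names, with all other names empty. Suppose that $d,d'$ are $Y$-equivalent in $\mathfrak N$, and that a local $X$-concept $D$ over $\sigma$ contains $d$ but not $d'$. Then $\mathsf G_X$ has a tower speed-up over $\mathsf G_Y^+$.*

*Proof.* We take the base roles and the roles $e,f,g_i$ below to be outside $\sigma$.

*Two finite structures.* Let $\mathfrak G_1$ consist of two copies of $\mathfrak N$, with an $e$-edge from each element of the first copy to its counterpart in the second. Obtain $\mathfrak G_0$ by exchanging the $e$-successors of $d$ and $d'$. The concept $C=\neg D\sqcup\forall e.D$ holds everywhere in $\mathfrak G_1$ but fails at $d$ in $\mathfrak G_0$. In particular, the two structures are not isomorphic.

Write their common domain as $\{1,\dots,l\}$. Extend $\mathfrak G_\epsilon$ to $\mathfrak H_\epsilon$ by adding all permutations $\rho$ of $\{1,\dots,l\}$ as new elements. Add edges $g_i(\rho,\rho(i))$, and $f$-edges from every element to every permutation. Let $H$ be the common domain.

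Partition $H$ into *blocks*. Within each copy of $\mathfrak N$, the blocks are the $Y$-equivalence classes. Permutations $\rho,\rho'$ share a block if $\rho(i),\rho'(i)$ share a block for every $i$. We claim:

$(\ast)$ A restriction or $\mathsf{Self}$ concept allowed by $Y$, on a role other than $\mathsf U$ and with a union of blocks as argument, defines the same union of blocks in $\mathfrak H_0$ and $\mathfrak H_1$.

For roles in $\sigma$ and their permitted inverses, this holds because every union of $Y$-equivalence classes of the finite $\mathfrak N$ is definable by a local $Y$-concept. For $e$, $f$ and $g_i$, an element's block determines its loops and its numbers of successors and predecessors in each block, in the same way in both structures. The only case needing comment is that of $g_i$-predecessors. If $u,u'$ share a block, composition with the transposition $(u\ u')$ is a block-preserving bijection between their $g_i$-predecessors. This proves $(\ast)$.

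*The theory.* Let $\mathrm{Pt}(x,p,\vec u)$ abbreviate $f(x,p)\wedge\bigwedge_{i\le l}g_i(p,u_i)$. Let $\mathrm{Iso}_\epsilon(\vec u)$ be the quantifier-free formula saying that the $u_i$ are distinct and induce a copy of $\mathfrak G_\epsilon$ in the roles $\sigma\cup\{e\}$. Let $\mathcal T$ extend $\mathcal B$ by the GCI $\top\sqsubseteq\exists f.(\exists g_1.\top\sqcap\dots\sqcap\exists g_l.\top)$ and the clause forms of
$$\begin{aligned}
&\mathrm{Pt}(x,p,\vec u)\to \mathrm{Iso}_0(\vec u)\vee \mathrm{Iso}_1(\vec u)\\
&\mathrm{Pt}(x,p,\vec u)\wedge(r(u_i,v)\vee r(v,u_i))\to\textstyle\bigvee_j v\approx u_j\qquad(r\in\sigma\cup\{e\},\ i\le l)\\
&s(x,y)\wedge \mathrm{Pt}(x,p,\vec u)\wedge \mathrm{Pt}(y,p',\vec v)\wedge \mathrm{Iso}_1(\vec u)\to \mathrm{Iso}_1(\vec v)\\
&w(y,x)\wedge \mathrm{Pt}(x,p,\vec u)\to \mathrm{Iso}_1(\vec u)\\
&w(x,y)\wedge \mathrm{Pt}(x,p,\vec u)\to \mathrm{Iso}_0(\vec u).
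\end{aligned}$$

*Short proofs.* Put $E=\exists f.(\exists g_1.C\sqcap\dots\sqcap\exists g_l.C)$. In a model of $\mathcal T$, every $x$ has some $p,\vec u$ with $\mathrm{Pt}(x,p,\vec u)$. By the first two axioms, any such $\vec u$ is a copy of $\mathfrak G_0$ or $\mathfrak G_1$ with no edges in the roles of $C$ to other elements. As $C$ is local, $\vec u$ lies entirely in $C$ exactly when $\mathrm{Iso}_1(\vec u)$ holds. So $x\in E$ exactly when $x$ has such a tuple of type $1$. The last three axioms now give the hypotheses of Lemma 2.

*Concealment.* Let $\mathfrak M_k$ have as domain the pairs $(\beta,h)$ with $\beta\in\mathfrak B_n$ and $h\in H$. A base role relates $(\beta,h)$ to $(\gamma,h')$ whenever it relates $\beta$ to $\gamma$. The *fibre* $\{\beta\}\times H$ carries $\mathfrak H_1$ if its position is at most $k$, and $\mathfrak H_0$ otherwise. All other names are empty.

Since $\mathcal B$ is equality-free, it holds in $\mathfrak M_k$. The only axiom that fails is the third displayed one, and only with $x$ over $k$ and $y$ over $k+1$. This gives (C1).

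Let $k,k'$ agree on $\alpha$, and call a fibre *named* if it contains a value of $\alpha$. Named fibres carry the same structure in $\mathfrak M_k$ and $\mathfrak M_{k'}$. We show by induction that every $\mathsf U$-free $Y$-concept, with nominals read by $\alpha$, has the same extension in both and meets each unnamed fibre in a union of blocks.

- Concept names are empty, and nominals miss the unnamed fibres. The Boolean cases are immediate.
- Base roles are the same in both interpretations, and all elements of a fibre have the same successors, predecessors and loops. So a constructor on a base role or its inverse defines the same union of fibres in both.
- All other roles stay within fibres. In named fibres the structures coincide, and in unnamed fibres we apply $(\ast)$.

The values of $\alpha$ also have identical successors and predecessors in both interpretations. Thus (C2) holds, and (C3) holds with the same witness. ∎

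It remains to supply $\mathfrak N$ when $X\setminus Y$ contains one of the following modules. We apply Lemma 4 with $X\setminus\{\mathsf U\}$.

| Module | $\mathfrak N$ | $D$ |
|---|---|---|
| $\mathcal I$ | an $r$-edge into $d$, and an isolated $d'$ | $\exists r^-.\top$ |
| $\mathsf{Self}$ | an $r$-loop at $d$, and an $r$-cycle of length two through $d'$ | $\exists r.\mathsf{Self}$ |
| $\mathcal N$ | $r$-stars with centres $d,d'$ and with two leaves and one leaf, respectively | ${\geqslant}2\,r.\top$ |
| $\mathcal Q$ | $r$-stars with centres $d,d'$ and three leaves each, of which two and one, respectively, have an $r'$-loop | ${\geqslant}2\,r.\exists r'.\top$ |

In each row, a direct induction shows that $d$ and $d'$ are $Y$-equivalent for every standard $Y$ lacking that module. This completes the proof of Theorem 2. ∎

### A.6. Proof of Theorem 3

The first half follows from Theorem 1. The second follows from Lemma 4 and the next lemma.

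**Lemma 5.** *Let $Y$ be as in Theorem 3, and let $\sigma$ be the set of roles of $K$. If $K$ separates no two $Y$-equivalent elements of a finite $\sigma$-structure, then $K$ is equivalent to a local $Y$-concept on all interpretations.*

*Proof.* Let $q$ be the number of variables in the clause for $K$. A witness at $d$, together with $d$, is a connected set of at most $q$ elements.

For a $\sigma$-structure $\mathfrak A$, put $\hat{\mathfrak A}=\mathfrak A$ if $\mathcal Q\in Y$. Otherwise let $\hat{\mathfrak A}$ have $q+2$ copies of each element, with all copies of $x$ related by $r$ to all copies of $y$ whenever $r(x,y)$. In both cases, each element is $Y$-equivalent to its copies. We write $d$ also for its first copy.

An *edge* is a triple $(r,x,y)$ with $r(x,y)$. A *walk* in $\hat{\mathfrak A}$ traverses edges forwards, or also backwards if $\mathcal I\in Y$, and never undoes its previous step. If $\mathsf{Self}\in Y$, walks do not traverse loops. The tree $T(\mathfrak A,d)$ consists of the walks from $d$. Each walk is joined to its one-step extensions by the role and direction of the step. If $\mathsf{Self}\in Y$, each walk also carries the loops of its endpoint.

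*Step 1: for finite $\mathfrak A$, the concept $K$ holds at $d$ exactly when it holds at the root of $T(\mathfrak A,d)$.* It suffices to find a finite structure with an element that is $Y$-equivalent to $d$ and has the same neighbourhood of radius $q$ as the root. The hypothesis then applies to the disjoint union of this structure and $\mathfrak A$.

If $\mathcal I\notin Y$, cut off the tree by identifying each walk of length $q+1$ with its endpoint in a separate copy of $\hat{\mathfrak A}$. The endpoint map is bijective on the $r$-successors of each element, for each $r$.

If $\mathcal I\in Y$, take a finite group $Z$ with a generator $z_\varepsilon$ for each traversable edge $\varepsilon$, such that no non-empty reduced word of length at most $2q+1$ is trivial. It exists because free groups are residually finite. On $\hat{\mathfrak A}\times Z$, put an $r$-edge from $(x,z)$ to $(y,zz_\varepsilon)$ for each traversable $\varepsilon=(r,x,y)$, and copy the untraversed loops. The projection is bijective on $r$-successors and on $r$-predecessors. By the choice of $Z$, the element $(d,1)$ has the required neighbourhood.

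In both cases the map also preserves and reflects loops if $\mathsf{Self}\in Y$. So it preserves and reflects all local $Y$-concepts.

*Step 2: the same holds for every $\mathfrak A$.* Let $\mathfrak A_0$ range over the finite induced substructures containing $d$. The trees $T(\mathfrak A_0,d)$ are induced substructures of $T(\mathfrak A,d)$, and every finite part of that tree lies in one of them. Witnesses are finite. So $K$ fails at $d$ in $\mathfrak A$ exactly when it fails in some $\mathfrak A_0$. By Step 1, this happens exactly when it fails at the root of some $T(\mathfrak A_0,d)$, that is, of $T(\mathfrak A,d)$.

*Step 3: definability.* Let $\equiv_k$ be agreement on the local $Y$-concepts over $\sigma$ of role depth at most $k$, with numbers at most $q+2$. Here $\mathsf{Self}$ concepts have depth $0$. This relation has finitely many classes, each definable. If $x\equiv_{k+1}x'$, then in the hatted structures $x$ and $x'$ have equally many $r$-successors in each $\equiv_k$-class, counting up to $q+2$. For $\mathcal Q\notin Y$, this is because each count is zero or at least $q+2$. The same holds for predecessors if $\mathcal I\in Y$.

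Suppose $(\mathfrak A,d)\equiv_q(\mathfrak A',d')$. We embed any rooted subtree of $T(\mathfrak A,d)$ with at most $q$ nodes into $T(\mathfrak A',d')$. A walk of length $i$ is sent to a walk with the same roles and directions and an $\equiv_{q-i}$-equivalent endpoint.

For a given role and direction, the children of a walk correspond to the neighbours of its endpoint, with at most two exceptions: the step back and an untraversed loop. For a walk and its image, these exceptions occur together and lie in the same $\equiv_{q-i-1}$-classes. So the numbers of children in each class agree up to $q$, and we can extend the embedding injectively. It preserves and reflects all edges and loops.

Thus a witness for $K$ at one root gives a witness at the other. By Step 2, $K$ is a union of $\equiv_q$-classes, and hence equivalent to a local $Y$-concept. ∎
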